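# The Worst-Case Nulling Capacity of a Uniform Linear Array and a Sector Constraint That Attains It Asymptotically

Claude

*Autonomous unpublished manuscript*

*Abstract*—Robust adaptive beamformers based on steering vector estimation try to keep the estimate away from all linear combinations of the interference steering vectors. We determine for how many interferers this is possible. The array is a half-wavelength uniform linear array of $N$ elements. The $K$ point interferers lie at electrical distance at least $\delta$ from the look direction, with no restriction on their powers or mutual separations. We prove that the worst-case optimal array gain is $N(\sqrt{(1-K^2/M^2)_+}+O(M^{-2/9}))$, where $M=N\sin(\delta/2)$, uniformly for $\delta$ bounded away from $\pi$. The worst-case capacity is therefore asymptotically $M$, rather than the $N-1$ given by counting degrees of freedom. The law follows from an explicit inequality valid for every interference configuration. For a fixed sector and guard interval, we then show that the two existing quadratic sector constraints can already admit a linear combination of $O(\sqrt N)$ interference steering vectors. A tapered quadratic constraint excludes all such combinations for $K\le(1-\varepsilon)M$ and large $N$, and this threshold is optimal.

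## I. Introduction

An array of $N$ antennas can place $N-1$ nulls. This count says nothing about how much of the desired signal survives the nulling. The question is especially important for robust beamformers whose only prior information is the array geometry and an angular sector [1], [2].

We first fix the notation. Vectors and matrices are in boldface, $(\cdot)^H$ is the conjugate transpose, $(\cdot)^*$ is the conjugate, and $j=\sqrt{-1}$. Unmarked norms are Euclidean or spectral. We write $x_+=\max(x,0)$ and
$$f(x)=\sqrt{(1-x^2)_+}.$$

Consider a half-wavelength uniform linear array (ULA). A direction $\theta$ has electrical angle $\omega=\pi\sin\theta$ and steering vector
$$\boldsymbol d(\omega)=[1,e^{j\omega},\dots,e^{j(N-1)\omega}]^T .$$
Distances between electrical angles are taken modulo $2\pi$. There are $K$ interferers, $1\le K<N$, at $\omega_1,\dots,\omega_K$. The data covariance matrix is
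$$\boldsymbol R=\sigma_s^2\boldsymbol a_s\boldsymbol a_s^H+\boldsymbol R_{i+n},\qquad \boldsymbol R_{i+n}=\sum_{k=1}^K P_k\boldsymbol d(\omega_k)\boldsymbol d^H(\omega_k)+\sigma^2\boldsymbol I. \tag{1}$$
A weight vector $\boldsymbol w$ has signal-to-interference-plus-noise ratio (SINR) $\sigma_s^2|\boldsymbol w^H\boldsymbol a_s|^2/\boldsymbol w^H\boldsymbol R_{i+n}\boldsymbol w$.

Let $\mathcal V$ be the span of the $\boldsymbol d(\omega_k)$, and define
$$G(\omega)=\min_{\boldsymbol v\in\mathcal V}\|\boldsymbol d(\omega)-\boldsymbol v\|^2=\max_{\boldsymbol 0\ne\boldsymbol w\perp\mathcal V}\frac{|\boldsymbol w^H\boldsymbol d(\omega)|^2}{\|\boldsymbol w\|^2}. \tag{2}$$
For $\boldsymbol a_s=\boldsymbol d(\omega)$, the infimum of the optimal SINR over the powers $P_k$ is $G(\omega)\sigma_s^2/\sigma^2$. Thus $G$ is both the gain guaranteed against interference of any strength and the squared distance from the signal to all linear combinations of the interferers.

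The minimum variance distortionless response (MVDR) designs considered here take
$$\hat{\boldsymbol a}\in\arg\min_{\boldsymbol a\in\mathcal F}\boldsymbol a^H\boldsymbol R^{-1}\boldsymbol a,\qquad \boldsymbol w=\boldsymbol R^{-1}\hat{\boldsymbol a}, \tag{3}$$
with $\boldsymbol R$ replaced in practice by a sample estimate. Given a sector $\Theta$ with complement $\tilde\Theta$ in $[-\pi/2,\pi/2]$, put $\boldsymbol C=\int_\Theta\boldsymbol d\boldsymbol d^Hd\theta$ and $\tilde{\boldsymbol C}=\int_{\tilde\Theta}\boldsymbol d\boldsymbol d^Hd\theta$. Khabbazibasmenj, Vorobyov and Hassanien [2] and Huang, Zhou and Vorobyov [1, (67)] proposed, respectively,
$$\begin{aligned}\mathcal F_0&=\{\boldsymbol a:\|\boldsymbol a\|^2=N,\ \boldsymbol a^H\tilde{\boldsymbol C}\boldsymbol a\le\Delta_0\},&\Delta_0&=\max_\Theta\boldsymbol d^H\tilde{\boldsymbol C}\boldsymbol d,\\ \mathcal F_1&=\{\boldsymbol a:\|\boldsymbol a\|^2=N,\ \boldsymbol a^H\boldsymbol C\boldsymbol a\ge\Delta_1\},&\Delta_1&=\min_\Theta\boldsymbol d^H\boldsymbol C\boldsymbol d.\end{aligned} \tag{4}$$
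Both sets are meant to exclude $\mathcal V$. The evidence given in [1] is a plot of the two quadratic forms on single steering vectors. It leaves open how many interferers these constraints can exclude, and how many any constraint can exclude.

The projection formula (2) is classical in null steering [3]. The closest bounds on it come from the study of Vandermonde matrices. Subspaces of narrow clusters are nearly orthogonal, with constants depending on the cluster sizes [4]. Bounds on the smallest singular value have been obtained from interpolating polynomials built as products of elementary factors [5], [6]; see [7] for recent progress. For a small guard $\delta$, a product with one two-term factor per interferer spends about $\pi/\delta$ elements on each null and gives a loss linear in $K$.

The special case of one multiple zero on the unit circle was treated in [8]. The associated equilibrium density, which has the square-root form found below, is known from potential theory and the Erdős–Turán problem [9], [10]. To our knowledge, no earlier result identifies the worst-case gain over arbitrary configurations. This paper makes three contributions.

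First, we prove an explicit lower bound on $G$ for every configuration. Up to a correction, the bound depends only on the sum of the sidelobe envelopes $1/|\sin((\omega-\omega_k)/2)|$.

Second, we show that the bound is asymptotically sharp in the worst case outside a guard interval. This gives the gain law and the capacity $N\sin(\delta/2)$.

Third, for a fixed sector and guard, we show that the sets (4) can meet $\mathcal V$ once $K$ is of order $\sqrt N$. We give a quadratic constraint that reaches the capacity as $N\to\infty$.

Section II states the gain bounds, and Sections III and IV prove them. Section V treats the quadratic constraints, and Section VI concludes. Two proofs are deferred to the Appendices.

## II. The Worst-Case Array Gain

It is convenient to allow repeated directions. We define $\mathcal V^\perp$ as the set of $\boldsymbol w$ whose pattern $\sum_{n=0}^{N-1}w_n^*z^n$ is divisible by $\prod_k(z-e^{j\omega_k})$. This space has dimension $N-K$ and a basis that is continuous in the $\omega_k$. Hence the projector onto $\mathcal V$, and with it $G$, is continuous in the $\omega_k$. For $K$ copies of $\omega_1$, the space $\mathcal V$ consists of the vectors $(e^{j\omega_1n}q(n))_n$ with $q$ a polynomial of degree less than $K$.

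**Theorem II.1** *Suppose that $\omega$ differs from every $\omega_k$, and put*
$$\ell_k=\frac1{|\sin((\omega-\omega_k)/2)|},\qquad L=\sum_{k=1}^K\ell_k+6\Big(\sum_{k=1}^K\ell_k^3\Big)^{1/3}. \tag{5}$$
*Then*
$$G(\omega)\ge\sqrt{(N^2-L^2)_+}. \tag{6}$$
*In particular, $N-G(\omega)\le L^2/N$.*

Let $\gamma_N(K,\delta)$ be the infimum of $G(\omega)/N$ over all choices of $K$ directions at distance at least $\delta$ from $\omega$. By continuity, the infimum is the same if the directions must be distinct.

**Theorem II.2** *Let $M=N\sin(\delta/2)$.*

1) *For each $\delta_0<\pi$ there is a constant $c$ such that, for all $0<\delta\le\delta_0$ and $1\le K<N$,*
$$\big|\gamma_N(K,\delta)-f(K/M)\big|\le cM^{-2/9}. \tag{7}$$

2) *Fix $\delta\in(0,\pi)$, and let $K/N\to\beta$ with $\sin(\delta/2)<\beta<1$. Then $\gamma_N(K,\delta)\le e^{-cN}$ for some $c>0$ and all large $N$. This bound is met by $K$ copies of a direction at distance $\delta$.*

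For example, a guard of $5^\circ$ on each side of broadside gives $M\approx0.136N$. Asymptotically, the worst-case loss is 3 dB at $K=(\sqrt3/2)M$ and is total beyond $M$.

Remark that (7) also holds for an $N\times N$ planar array steered to broadside, with the gain normalized by $N^2$, if each interferer is at distance at least $\delta$ in one of its two electrical angles. For the lower bound, assign each interferer to such an axis, take a Kronecker product of weight vectors, and use $f(x)f(y)\ge f(x+y)$. For the upper bound, place all interferers on one axis. The capacity thus grows only as the square root of the number of elements.

## III. Proving the Gain Inequality

We construct a pattern as the transmission coefficient of a chain of $K$ two-ports. The $k$th two-port blocks the chain at $\omega_k$, while at the look direction a pulse crosses the whole chain without loss. The building block is the standard degree-one lossless section [11]. The idea of sending a wide pulse at the maximal group velocity comes from quantum state transfer [12].

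### A. Two lemmas

**Lemma III.1** *Let $\boldsymbol x,\boldsymbol y\in\mathbb R^2$ be unit vectors at an angle $\alpha\in[0,\pi/2]$. Suppose that $|\zeta|=1$, $\zeta\ne1$, $0<\rho\le1$, and $\sin\alpha\le\rho|1-\zeta|/2$. Then there is a $2\times2$ matrix polynomial $\boldsymbol U(z)$ of degree one, unitary on $|z|=1$, such that $\boldsymbol U(\zeta)$ is a multiple of $\boldsymbol I$ and*
$$\boldsymbol U(1)\boldsymbol x=\boldsymbol y,\qquad 0\le\boldsymbol y^H\boldsymbol U'(1)\boldsymbol x\le\frac{1-f(\rho)}2 .$$

*Proof:* Write $\boldsymbol y=\boldsymbol x\cos\alpha+\boldsymbol x_\perp\sin\alpha$. Choose $g\in[0,1/2]$ with $g(1-g)|1-\zeta|^2=\sin^2\alpha$. Then $4g(1-g)\le\rho^2$, so $g\le(1-f(\rho))/2$. Set
$$\boldsymbol u=\sqrt g\,\boldsymbol x+e^{j\phi_1}\sqrt{1-g}\,\boldsymbol x_\perp,\qquad \boldsymbol U(z)=e^{j\phi_2}\big(\boldsymbol I+(z\zeta^*-1)\boldsymbol u\boldsymbol u^H\big).$$
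This matrix is unitary on the circle and scalar at $\zeta$. The $\boldsymbol x_\perp$ component of $\boldsymbol U(1)\boldsymbol x$ has modulus $|1-\zeta|\sqrt{g(1-g)}=\sin\alpha$, so its $\boldsymbol x$ component has modulus $\cos\alpha$. Choose $\phi_2$, and then $\phi_1$, to make both components nonnegative. Finally, $\boldsymbol U(1)^H\boldsymbol U'(1)=\boldsymbol u\boldsymbol u^H$, which gives $\boldsymbol y^H\boldsymbol U'(1)\boldsymbol x=g$. ∎

The next lemma bounds the rotation needed to advance the pulse by one step.

**Lemma III.2** *Let $\kappa=\pi/W$, and let $\varphi$ be the probability density proportional to $\sin^4\kappa s$ on $[0,W]$ and zero elsewhere. For $\tau\in\mathbb R$ and $1\le h\le1/\kappa$, let $m_-,m_0,m_+$ be the masses of*
$$[\tau-h/2,\tau-1/2],\qquad[\tau-1/2,\tau+1/2],\qquad[\tau+1/2,\tau+h/2],$$
*and let $m$ be their sum. If $m_0>0$, the angle $\alpha$ between*
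$$\boldsymbol x=\frac1{\sqrt m}\begin{bmatrix}\sqrt{m_-}\\ \sqrt{m_0+m_+}\end{bmatrix},\qquad \boldsymbol y=\frac1{\sqrt m}\begin{bmatrix}\sqrt{m_-+m_0}\\ \sqrt{m_+}\end{bmatrix} \tag{8}$$
*satisfies $\sin\alpha\le e^{\kappa^2h^2/3}/h$.*

*Proof:* Since $(m_-+m_0)(m_++m_0)-m_-m_+=m_0m$, we have $\sin\alpha=m_0/\Psi$, where
$$\Psi=\sqrt{(m_-+m_0)(m_++m_0)}+\sqrt{m_-m_+}.$$
Fix $\tau$ and regard $\Psi$ as a function of $h$. It is continuous, and $\Psi(1)=m_0$.

Put $\varphi_\pm=\varphi(\tau\pm h/2)$ and $X_\pm=\sqrt{m_\pm(m_\pm+m_0)}$. Also put
$$S=\sqrt{m_+(m_-+m_0)}+\sqrt{m_-(m_++m_0)} .$$
When both $m_\pm$ are positive, direct computation gives
$$\frac{dm_\pm}{dh}=\frac{\varphi_\pm}2,\qquad\frac{\partial\Psi}{\partial m_\pm}=\frac S{2X_\pm},\qquad\Psi\,(X_++X_-)=mS .$$
The Cauchy–Schwarz inequality then yields
$$\frac{d\log\Psi}{dh}=\frac{X_++X_-}{4m}\Big(\frac{\varphi_+}{X_+}+\frac{\varphi_-}{X_-}\Big)\ge\frac{(\sqrt{\varphi_+}+\sqrt{\varphi_-})^2}{4m}. \tag{9}$$
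If $m_-=0$ for some $h>1$, then $\tau\le1/2$, and $m_-$ and $\varphi_-$ vanish for all $h$. In that case $\Psi=\sqrt{m_0m}$, and the two ends of (9) are equal. The case $m_+=0$ is symmetric.

We next bound $m$. Let $y=\varphi^{1/4}$, $s_\pm=\tau\pm h/2$, and $y_\pm=y(s_\pm)$. For $s_-\le s\le s_+$,
$$y(s)\le\frac{y_-\sin\kappa(s_+-s)+y_+\sin\kappa(s-s_-)}{\sin\kappa h}.$$
This is trivial for $s\notin[0,W]$. For $s\in[0,W]$ it follows from the corresponding identity for $\sin\kappa s$, because $s_\pm\in(-W,2W)$ and $\sin\kappa s_\pm\le0$ whenever $s_\pm\notin[0,W]$.

Thus $y$ is at most $\kappa h/\sin\kappa h$ times the linear interpolant of $y_\pm$. The mean of the fourth power of that interpolant is
$$\frac15\sum_{i=0}^4y_+^iy_-^{4-i}=\frac{(y_+^2+y_-^2)^2}4-\frac{(y_+-y_-)^4}{20}.$$
Therefore $4m\le h(\kappa h/\sin\kappa h)^4(\sqrt{\varphi_+}+\sqrt{\varphi_-})^2$. By (9),
$$\frac{d\log\Psi}{dh}\ge\frac1h\Big(\frac{\sin\kappa h}{\kappa h}\Big)^4\ge\frac1h-\frac23\kappa^2h .$$
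Integration from $1$ to $h$ gives $\Psi\ge m_0he^{-\kappa^2h^2/3}$. ∎

### B. A bounded pattern with prescribed nulls

**Proposition III.3** *Let $z_1,\dots,z_K$ be distinct points of the unit circle other than $1$. Define $L$ by (5) with $\ell_k=2/|1-z_k|$. For every integer $n\ge L$ there is a polynomial $p$ of degree at most $n$ with $|p|\le1$ on the circle and*
$$p(1)=1,\qquad p(z_k)=0\ \text{ for all }k,\qquad 0\le p'(1)\le\frac{n-\sqrt{n^2-L^2}}2 .$$

*Proof:* Set
$$\rho=\frac Ln,\quad\lambda_k=\frac{\ell_k}\rho,\quad W=5\|\boldsymbol\lambda\|_3,\quad\kappa=\frac\pi W,\quad h_k=\lambda_ke^{\kappa^2\lambda_k^2/2},\quad H=\sum_kh_k .$$
We have $\lambda_k\ge1$ and $\kappa^2\lambda_k^2\le\pi^2/25<0.4$. Since $e^{0.4}<3/2$, it follows that $h_k^2\le\frac32\lambda_k^2$. Hence $1\le h_k\le1/\kappa$ and
$$\frac{e^{\kappa^2h_k^2/3}}{h_k}\le\frac1{\lambda_k}=\frac{\rho|1-z_k|}2. \tag{10}$$
Moreover $h_k\le\lambda_k+\kappa^2\lambda_k^3$, so that
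$$W+H\le\|\boldsymbol\lambda\|_1+6\|\boldsymbol\lambda\|_3=n. \tag{11}$$

Let $\mathcal H=L^2(\varphi(s)\,ds)$, with $\varphi$ as in Lemma III.2. The constant function $\mathbf 1$ is a unit vector of $\mathcal H$. Partition $[-H,0]$ into intervals $I_k$ of lengths $h_k$ and centers $\tau_k$.

For $t=1,\dots,n$ we define an operator $A_t(z)$ on $\mathcal H$. It acts separately on each window $I_k+t$ and is the identity outside the windows. On $I_k+t$, use the notation of Lemma III.2 with $\tau=\tau_k+t$ and $h=h_k$. If $m_0=0$, let $A_t(z)$ be the identity on this window.

If $m_0>0$, split the window at $\tau-1/2$. Let $E_{\rm in}:\mathbb C^2\to\mathcal H$ have as columns the normalized indicators of the left and right parts, with a zero column for a part of mass zero. Define $E_{\rm out}$ in the same way by splitting at $\tau+1/2$. By (10) and Lemma III.2, Lemma III.1 applies to the vectors (8) with $\zeta=z_k$. On this window, set
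$$A_t(z)=E_{\rm out}\,\boldsymbol U(z)\,E_{\rm in}^H .$$

Now define
$$p(z)=\langle A_n(z)\cdots A_1(z)\mathbf 1,\mathbf 1\rangle .$$
We verify the required properties in order.

1) Each $A_t(z)$ has degree at most one and is a contraction for $|z|=1$. Hence $\deg p\le n$ and $|p|\le1$ on the circle.

2) On a window with $m_0>0$ we have $E_{\rm in}^H\mathbf 1=\sqrt m\,\boldsymbol x$, and $E_{\rm out}\sqrt m\,\boldsymbol y$ is the indicator of the window. Thus $A_t(1)\mathbf 1=\mathbf 1$, and $p(1)=1$.

3) A vector fixed by a contraction is also fixed by its adjoint. Therefore $p'(1)=\sum_t\langle A_t'(1)\mathbf 1,\mathbf 1\rangle$. Each window contributes $m\,\boldsymbol y^H\boldsymbol U'(1)\boldsymbol x$ or zero, and at each step the masses sum to at most one. Hence $0\le p'(1)\le n(1-f(\rho))/2$.

4) Let $\mathcal H_s$ be the space of functions vanishing to the left of $s$. Since the $k$th two-port is scalar at $z_k$,
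$$A_t(z_k)\,\mathcal H_{\tau_k+t-1/2}\subseteq\mathcal H_{\tau_k+t+1/2}.$$
This also holds when $m_0=0$, because the two spaces then coincide. Now $\tau_k+1/2\le0$, so $\mathcal H_{\tau_k+1/2}=\mathcal H$. By (11), $\tau_k+n+1/2\ge W$, so $\mathcal H_{\tau_k+n+1/2}=\{0\}$. Hence $p(z_k)=0$. ∎

### C. Proof of Theorem II.1

By rotation and continuity, we may assume that $\omega=0$, that the $z_k=e^{j\omega_k}$ are distinct, and that $L<N$. Take $p$ from Proposition III.3 with $n=N$.

Reflect the zeros of $p$ out of the open unit disk. This gives $p=B_0p_0$, where $B_0$ is a finite Blaschke product with $B_0(1)=1$, and $p_0$ is a polynomial of degree at most $N$ with no zeros in the open disk. On the circle $|p_0|=|p|$. Since $B_0'(1)\ge0$, the number $p_0'(1)$ is real and at most $p'(1)$.

Let $p_1(z)=z^N[p_0(1/z^*)]^*$. Then $B=p_1/p_0$ is a finite Blaschke product with $B(1)=1$ and
$$B'(1)=N-2p_0'(1)\ge\sqrt{N^2-L^2}.$$
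Consider
$$q(z)=\frac{p_0(z)-p_1(z)}{1-z}=p_0(z)\,\frac{1-B(z)}{1-z}.$$
It is a polynomial of degree less than $N$, it vanishes at every $z_k$, and $q(1)=B'(1)$.

The function $(1-B(z))/(1-z)$ is the reproducing kernel at $1$ of the finite-dimensional space $H^2\ominus BH^2$ [13]. Its squared $L^2$ norm therefore equals its value at $1$, which is $B'(1)$. Since $|p_0|\le1$, we obtain $\|q\|_{L^2}^2\le B'(1)$. Using the weight vector with pattern $q$ in (2) gives $G(0)\ge B'(1)$. ∎

## IV. Sharpness of the Gain Inequality

We prove part 1) of Theorem II.2 here and part 2) in Appendix A. The key observation is that, for one cluster, the two sides of (6) have almost the same average.

Both terms in (7) lie in $[0,1]$, so we may assume that $M$ is large. Both are nonincreasing in $K$, and $f(K/M)=0$ for $K\ge M$. It therefore suffices to treat $K\le2M$. We use the inequality $|f(x)-f(y)|\le\sqrt{2|x-y|}$ and write $K'=K+6K^{1/3}$.

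Outside the guard interval, $L\le K'/\sin(\delta/2)$. Theorem II.1 gives
$$\gamma_N(K,\delta)\ge f(K'/M)\ge f(K/M)-O(M^{-1/3}).$$

For the upper bound, place all $K$ interferers at $0$ and vary the look direction. The function $G$ is even. Its mean is the trace of the projector onto $\mathcal V^\perp$, namely $N-K$. By Theorem II.1,
$$G(\omega)\ge G_0(\omega):=Nf\Big(\frac{K'}{N\sin(\omega/2)}\Big),\qquad0<\omega\le\pi .$$
For $0<r<1$, the substitution $x=\cos(\omega/2)$ gives
$$\frac1\pi\int_0^\pi f\Big(\frac r{\sin(\omega/2)}\Big)d\omega=\frac2\pi\int_0^{\sqrt{1-r^2}}\frac{\sqrt{1-r^2-x^2}}{1-x^2}\,dx=1-r .$$
Thus $G_0$ has mean $(N-K')_+$, and
$$\int_0^\pi(G-G_0)\,d\omega\le6\pi K^{1/3}. \tag{12}$$

Let $\eta=M^{-4/9}$. For large $M$, the interval $[\delta,(1+\eta)\delta]$ lies in $(0,\pi]$, and on it $\sin(\omega/2)\le(1+\eta)\sin(\delta/2)$. The integrand in (12) is nonnegative and $N\delta\ge2M$. Hence some $\omega$ in this interval satisfies
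$$\frac{G(\omega)}N\le f\Big(\frac K{(1+\eta)M}\Big)+\frac{3\pi K^{1/3}}{\eta M}\le f(K/M)+O(M^{-2/9}).$$
This $\omega$ is at distance at least $\delta$ from the interferers, which proves (7). ∎

## V. Quadratic Constraints for the Desired Steering Vector

Fix a closed sector $\Theta\subset(-\pi/2,\pi/2)$ of positive length, and let $\Omega=\pi\sin\Theta=[\omega_-,\omega_+]$. Fix $\delta>0$ with $|\Omega|+2\delta<2\pi$. An *admissible scene* consists of $K$ distinct interferers at distance at least $\delta$ from $\Omega$. Constants may depend on $\Theta$ and $\delta$, but not on $N$ or the scene.

### A. Separation and output SINR

The following statement explains why $\mathcal V$ has to be excluded.

**Proposition V.1** *Let $\mathcal F$ be a compact subset of the sphere $\|\boldsymbol a\|^2=N$, and let $\boldsymbol w$ be given by (3) with the exact covariance (1).*

1) *If $\boldsymbol a_s\in\mathcal F$ and $\operatorname{dist}(\mathcal F,\mathcal V)\ge\mu\sqrt N$, then for all interference powers*
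$$\mathrm{SINR}\ge\Big(\mu-\frac\sigma{\sigma_s\sqrt N}\Big)_+^2 .$$

2) *If $\mathcal F$ meets $\mathcal V$ and $P_1=\dots=P_K=P\to\infty$, then $\mathrm{SINR}\to0$.*

*Proof:* For 1), optimality gives $\boldsymbol w^H\boldsymbol R\boldsymbol w\le\boldsymbol a_s^H\boldsymbol R^{-1}\boldsymbol a_s\le\sigma_s^{-2}$. In particular, $\|\sigma^2\boldsymbol w\|\le\sigma/\sigma_s$. Write
$$\hat{\boldsymbol a}=\boldsymbol R\boldsymbol w=\alpha\boldsymbol a_s+\boldsymbol v+\sigma^2\boldsymbol w,\qquad\alpha=\sigma_s^2\boldsymbol a_s^H\boldsymbol w,\quad\boldsymbol v\in\mathcal V .$$
Then $\mu\sqrt N\le|\alpha|\sqrt N+\sigma/\sigma_s$, while $\mathrm{SINR}\ge\sigma_s^2|\boldsymbol w^H\boldsymbol a_s|^2/\boldsymbol w^H\boldsymbol R\boldsymbol w\ge|\alpha|^2$.

For 2), write $\boldsymbol R=\boldsymbol R_0+P\boldsymbol D\boldsymbol D^H$, where $\boldsymbol D$ has columns $\boldsymbol d(\omega_k)$. Put $\boldsymbol u=P\boldsymbol D^H\boldsymbol w$, so that $\hat{\boldsymbol a}=\boldsymbol R_0\boldsymbol w+\boldsymbol D\boldsymbol u$. Let $u_0>0$ be the minimum of $\|\boldsymbol x\|^2$ subject to $\boldsymbol D\boldsymbol x\in\mathcal F$. Since $P\boldsymbol D^H\boldsymbol R^{-1}\boldsymbol D\preceq\boldsymbol I$, optimality gives
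$$P\boldsymbol w^H\boldsymbol R_0\boldsymbol w+\|\boldsymbol u\|^2\le u_0 .$$
Thus $\boldsymbol w\to\boldsymbol 0$, and every limit point of $\boldsymbol D\boldsymbol u$ lies in $\mathcal F$. It follows that $\|\boldsymbol u\|^2\to u_0$, and so $\mathrm{SINR}\le P\boldsymbol w^H\boldsymbol R_0\boldsymbol w/\|\boldsymbol u\|^2\to0$. ∎

We will verify separation as follows. Let $\boldsymbol Q\succeq\boldsymbol 0$, let $\|\boldsymbol a\|^2=N$, and let $\boldsymbol v$ be the projection of $\boldsymbol a$ onto $\mathcal V$. Then $\|\boldsymbol v\|^2\le N$ and
$$\|\boldsymbol Q\|^{1/2}\operatorname{dist}(\boldsymbol a,\mathcal V)\ge(\boldsymbol a^H\boldsymbol Q\boldsymbol a)^{1/2}-(\boldsymbol v^H\boldsymbol Q\boldsymbol v)^{1/2}. \tag{13}$$
Also note that
$$\boldsymbol C=\frac1{2\pi}\int_\Omega\Gamma(\omega)\,\boldsymbol d\boldsymbol d^Hd\omega,\qquad\Gamma(\omega)=\frac{2\pi}{\sqrt{\pi^2-\omega^2}}=\frac2{\cos\theta}\ge2, \tag{14}$$
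and likewise for $\tilde{\boldsymbol C}$. In particular, $\|\boldsymbol C\|\le\max_\Omega\Gamma$ and $\boldsymbol C+\tilde{\boldsymbol C}\succeq2\boldsymbol I$.

### B. The existing constraints

**Theorem V.2** *There are constants $c_1,c_2,\mu>0$ such that the following hold for all large $N$.*

1) *If $K\le c_1\sqrt N$, then $\operatorname{dist}(\mathcal F_1,\mathcal V)\ge\mu\sqrt N$ in every admissible scene. The same holds for $\mathcal F_0$ if $\Theta\subset(-\pi/3,\pi/3)$.*

2) *If $c_2\sqrt N\le K<N$, then $\mathcal V$ meets $\mathcal F_0\cap\mathcal F_1$ in some admissible scene.*

*Proof:* See Appendix B. ∎

The failure comes from linear combinations concentrated on a few elements at one end of the array. The same endpoint effect produces the $K^2$ resolution limit for locating a frequency cluster [14], [15].

Theorem V.2 does not concern the designs of [1] that add a similarity ball $\|\boldsymbol a-\boldsymbol d(\omega_0)\|^2\le\epsilon$. Such a ball misses $\mathcal V$ exactly when $\epsilon<G(\omega_0)$, so Theorem II.2 gives its asymptotically largest safe radius. However, a ball with $\epsilon<N$ contains only steering vectors within $O(1/N)$ of $\omega_0$, and cannot cover a fixed sector.

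### C. A new quadratic constraint

The endpoint effect suggests testing the sector condition only on the middle of the array. Fix $\varepsilon\in(0,1)$ and a nonzero $C^2$ function $\chi:\mathbb R\to[0,1]$ supported in $[-\varepsilon/5,\varepsilon/5]$. Put $\chi_n=\chi(n/N-1/2)$ and $\boldsymbol T=\operatorname{diag}(\chi_0,\dots,\chi_{N-1})$. Define
$$\mathcal F_2=\{\boldsymbol a:\|\boldsymbol a\|^2=N,\ \boldsymbol a^H\boldsymbol T\boldsymbol C\boldsymbol T\boldsymbol a\ge\Delta_2\},\qquad\Delta_2=\tfrac12\min_\Theta\boldsymbol d^H\boldsymbol T\boldsymbol C\boldsymbol T\boldsymbol d. \tag{15}$$
This set uses neither $K$ nor $\delta$. Problem (3) over $\mathcal F_2$ has the same two-constraint form as [1, (67)], so it is solved globally by the same semidefinite relaxation.

**Theorem V.3** *There is $\mu>0$, depending also on $\chi$, such that the following hold for all large $N$.*

1) *$\mathcal F_2$ contains every $\boldsymbol a$ with $\|\boldsymbol a\|^2=N$ and $\|\boldsymbol a-\boldsymbol d(\omega)\|\le\mu\sqrt N$ for some $\omega\in\Omega$.*

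2) *If $K\le(1-\varepsilon)M$, then $\operatorname{dist}(\mathcal F_2,\mathcal V)\ge\mu\sqrt N$ in every admissible scene.*

*Conversely, fix any $\mu>0$. If $N$ is large and $(1+\varepsilon)M\le K<N$, then every set with property 1) meets $\mathcal V$ in some admissible scene.*

*Proof:* Let $\boldsymbol Q=\boldsymbol T\boldsymbol C\boldsymbol T$ and $X(\xi)=\sum_n\chi_ne^{jn\xi}$. With $L^2$ norms normalized on the circle, Parseval's identity gives
$$\|X\|^2\sim N\int\chi^2,\qquad\|(1-e^{j\xi})^2X\|=O(N^{-3/2}). \tag{16}$$
Hence $|X|^2$, which is even, has all but $o(1)$ of its mass in $|\xi|\le|\Omega|/2$. By (14), $2\Delta_2\ge(1-o(1))N\int\chi^2$. Since $\|\boldsymbol Q\|$ is bounded, the triangle inequality for $\|\boldsymbol Q^{1/2}\cdot\|$ proves 1) for small $\mu$.

For 2), fix $\omega\in\Omega$ and rotate it to $0$. Choose an integer $m$ such that
$$(1-\varepsilon)\,\frac{m+6m^{1/3}+2}m<1-\frac\varepsilon2 .$$
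Let $\nu$ be the least integer with $2\nu\ge(m+6m^{1/3})/\sin(\delta/2)$. Split the interferers into $J=\lceil K/m\rceil$ groups of size at most $m$. For large $N$ we have $2\nu J\le(1-\varepsilon/2)N$.

Apply Proposition III.3 with $n=2\nu$ to the $i$th group, obtaining $p_i$, and put
$$t_i(\xi)=\Re\big(e^{-j\nu\xi}p_i(e^{j\xi})\big).$$
This real trigonometric polynomial has degree at most $\nu$ and vanishes on the group. It satisfies $|t_i|\le1=t_i(0)$, so Bernstein's inequality gives $1-t_i(\xi)\le\nu^2\xi^2/2$. The product $t=\prod_it_i$ vanishes at all interferers, and on $[-\pi,\pi]$
$$|1-t(\xi)|\le J\nu^2\xi^2/2\le cN|1-e^{j\xi}|^2 .$$

Every frequency $n$ of $tX$ satisfies $|n-N/2|\le\nu J+\varepsilon N/5<N/2$. Thus $tX$ is the pattern of some $\boldsymbol w\perp\mathcal V$. By (16),
$$\|\boldsymbol w-\boldsymbol T\boldsymbol d(\omega)\|=\|(1-t)X\|=O(N^{-1/2}),$$
uniformly in $\omega$ and the scene. Consequently, for $\boldsymbol v\in\mathcal V$,
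$$\boldsymbol v^H\boldsymbol Q\boldsymbol v=\int_\Theta|\boldsymbol v^H\boldsymbol T\boldsymbol d|^2d\theta=O(\|\boldsymbol v\|^2/N).$$
Inequality (13) now proves 2).

For the converse, place all interferers at $\omega_++\delta$. By part 2) of Theorem II.2 and monotonicity in $K$, we have $G(\omega_+)\to0$. By continuity, this remains true for an admissible scene with sufficiently close distinct directions. The projection of $\boldsymbol d(\omega_+)$ onto $\mathcal V$, rescaled to norm $\sqrt N$, then belongs to every set with property 1). ∎

## VI. Conclusion

Against interferers of unrestricted power outside a guard interval $\delta$, a ULA has asymptotic nulling capacity $M=N\sin(\delta/2)$, and below capacity it retains the fraction $\sqrt{1-K^2/M^2}$ of its gain. For a fixed sector and guard, the existing sector-only constraints can lose their separating property at order $\sqrt N$. Tapering the sector matrix restores it up to any fixed fraction of the capacity.

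These are worst-case statements. The extremal scenes are tight clusters, whose full effect appears only at very high interference power. Proposition V.1 gives an SINR floor for the exact covariance, and does not assert a near-optimal SINR.

## Appendix A
## Proof of Theorem II.2, Part 2)

Place all interferers at $0$, so that $\mathcal V$ consists of the sampled polynomials of degree less than $K$. Use the orthonormal basis of discrete Chebyshev polynomials, indexed by $0,\dots,N-1$. In this basis, multiplication by $n-(N-1)/2$ is a symmetric tridiagonal matrix $\boldsymbol J$ with zero diagonal and off-diagonal entries [16]
$$b_i=\frac i2\sqrt{\frac{N^2-i^2}{4i^2-1}},\qquad1\le i<N .$$
Up to a phase, $\boldsymbol d(\omega)/\sqrt N$ has coordinates $\boldsymbol\psi(\omega)=e^{j\omega\boldsymbol J}\boldsymbol e_0$. Hence $G(\omega)/N=\sum_{i\ge K}|\psi_i(\omega)|^2$.

We use the standard exponential weighting argument. Let $b=\sqrt{N^2-K^2}/4$, so that $b\le b_i$ for $i\le K$. For $\eta>0$, let $\boldsymbol E$ be diagonal with entries $\exp\big(\eta b\sum_{l=1}^{\min(i,K)}b_l^{-1}\big)$.

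The Hermitian part of $j\boldsymbol E\boldsymbol J\boldsymbol E^{-1}$ is tridiagonal with zero diagonal. Its nonzero entries have moduli $b_i\sinh(\eta b/b_i)\le b\sinh\eta$, so its norm is at most $2b\sinh\eta$. Therefore $\|\boldsymbol E\boldsymbol\psi(\delta)\|\le e^{2b\delta\sinh\eta}$, and
$$\frac{G(\delta)}N\le\exp\Big[2b\Big(2\delta\sinh\eta-\eta\sum_{l=1}^Kb_l^{-1}\Big)\Big].$$
The sum tends to $4\arcsin\beta>2\delta$, and $b/N$ tends to a positive constant. A small fixed $\eta$ gives the result. ∎

## Appendix B
## Proof of Theorem V.2

By (14), $\boldsymbol d^H\boldsymbol C\boldsymbol d/N$ and $\boldsymbol d^H\tilde{\boldsymbol C}\boldsymbol d/N$ are the Fejér means of $\Gamma$ restricted to $\Omega$ and to its complement. The function $\Gamma$ is integrable and is continuous near $\Omega$. A Fejér kernel centered anywhere in $\Omega$ puts mass at least $1/2-o(1)$ on $\Omega$, and it tends to zero uniformly away from its center. At $\omega_+$, both means tend to $\Gamma(\omega_+)/2$. Thus, up to $o(1)$ terms,
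$$1\le\frac{\Delta_1}N\le\frac{\Gamma(\omega_+)}2\le\frac{\Delta_0}N\le\frac{\max\Gamma(\omega_\pm)}2. \tag{17}$$

For part 1), (17) gives $\boldsymbol a^H\boldsymbol C\boldsymbol a\ge cN$ on $\mathcal F_1$. If $\Theta\subset(-\pi/3,\pi/3)$, then $\Gamma(\omega_\pm)<4$, and so $\boldsymbol a^H\boldsymbol C\boldsymbol a\ge2N-\Delta_0\ge cN$ on $\mathcal F_0$ as well. For $\omega\in\Omega$ we have $L\le7K/\sin(\delta/2)$. By Theorem II.1, every $\boldsymbol v\in\mathcal V$ satisfies
$$\boldsymbol v^H\boldsymbol C\boldsymbol v\le\|\boldsymbol v\|^2\int_\Theta(N-G)\,d\theta\le\frac{49\pi K^2}{N\sin^2(\delta/2)}\|\boldsymbol v\|^2 .$$
For small $c_1$, the claim follows from (13) with $\boldsymbol Q=\boldsymbol C$.

For part 2), choose $\omega'$ in the interior of $\Omega$ with $\Gamma(\omega')>\Gamma(\omega_+)/2$. Let $\boldsymbol b$ consist of the first $m$ entries of $\boldsymbol d(\omega')/\sqrt m$, followed by zeros. The values $\boldsymbol b^H\boldsymbol C\boldsymbol b$ and $\boldsymbol b^H\tilde{\boldsymbol C}\boldsymbol b$ do not depend on $N$. By Fejér's theorem they tend to $\Gamma(\omega')$ and $0$ as $m\to\infty$. Fix $m$ such that
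$$\boldsymbol b^H\boldsymbol C\boldsymbol b>\Gamma(\omega_+)/2>\boldsymbol b^H\tilde{\boldsymbol C}\boldsymbol b .$$
All entries of $\boldsymbol C$ and $\tilde{\boldsymbol C}$ have modulus at most $\pi$. By (17), there is $\eta>0$ such that, for all large $N$,
$$\|\boldsymbol v-\boldsymbol b\|_1<\eta\quad\Longrightarrow\quad\sqrt N\,\boldsymbol v/\|\boldsymbol v\|\in\mathcal F_0\cap\mathcal F_1. \tag{18}$$

Define a polynomial $F$ of degree $r-1$ by
$$F(N\sin^2\phi)=\frac{\sin^2r\phi}{r^2\sin^2\phi}.$$
Then $F(0)=1$ and $0\le F(x)\le N/(r^2x)$ on $(0,N]$. For $0\le i<m$, put
$$q_i(n)=\binom niF(n-i)^{m+1}.$$
This polynomial has degree less than $(m+1)r$. It vanishes at $n=0,\dots,i-1$ and equals $1$ at $n=i$. Since $\binom{i+l}i\le(2l)^{m-1}$ for $l\ge1$,
$$\sum_{i<n<N}|q_i(n)|\le2^m(N/r^2)^{m+1}.$$

Take $r=\lceil A\sqrt N\rceil$ and $K\ge(m+1)r$. Place all interferers at $\omega_1=\omega_++\delta$. The vector with entries
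$$v_n=\sum_{i<m}b_i\,e^{j\omega_1(n-i)}q_i(n)$$
lies in $\mathcal V$ and satisfies $\|\boldsymbol v-\boldsymbol b\|_1\le\sqrt m\,2^mA^{-2(m+1)}$. This is less than $\eta$ for a large constant $A$. By continuity of $\mathcal V$, such a vector still exists after the directions are separated slightly to form an admissible scene. Now (18) completes the proof. ∎
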